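# An Osgood threshold for Lagrange multipliers and transport densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrange multipliers, non-constant gradient constraints, transport densities, Osgood condition

**Abstract.** We study the Lagrange multiplier of the constraint $|\nabla u|\le g$ in the elastic-plastic torsion and Monge–Kantorovich problems when $\Delta g^2$ may be unbounded above. The domain is bounded, of class $\mathscr C^2$ and of dimension at least two, and $g$ is positive and Lipschitz. We assume that $\Delta g^2\le V$, where $V$ exceeds a fixed multiple of $\omega(t)^2$ only on a set of measure $O(e^{-t})$, and $\omega$ is nondecreasing with $\omega'/\omega\to0$.

We prove that an integrable multiplier exists for all such $g$ and all bounded sources if and only if $\int^\infty dt/\omega(t)=\infty$. In the same sense, there is a multiplier in some $L^q$, $q>1$, if and only if $\omega(t)=O(t)$, and in every $L^q$, $q<\infty$, if and only if $\omega(t)=o(t)$. In particular, there are constraints belonging to every $W^{2,p}$, $p<\infty$, and bounded sources for which every multiplier gives positive mass to a hyperplane, even in the coercive case.

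## 1 Introduction

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded open set of class $\mathscr C^2$. Given $\delta\ge0$, a source $f$ and a positive function $g$, consider the system

$$
\begin{gathered}
-\nabla\cdot(\lambda\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\\
|\nabla u|\le g,\qquad \lambda\ge\delta,\qquad(\lambda-\delta)(|\nabla u|-g)=0\ \text{ in }\Omega .
\end{gathered}\tag{1}
$$

For $\delta>0$ it describes elastic-plastic torsion with a variable yield threshold. For $\delta=0$ it is the Monge–Kantorovich system of the metric $g^2|dx|^2$, and $\lambda$ is a transport density.

Let $W_0^{1,\infty}(\Omega)$ denote the Lipschitz functions that vanish on $\partial\Omega$. A *generalized solution* of (1) is a pair $(\lambda,u)\in L^\infty(\Omega)'\times W_0^{1,\infty}(\Omega)$ with $|\nabla u|\le g$, $\lambda\ge\delta$ and

$$
\langle\lambda-\delta,g^2-|\nabla u|^2\rangle=0,\qquad \langle\lambda,\nabla u\cdot\nabla v\rangle=\int_\Omega fv\quad\forall v\in W_0^{1,\infty}(\Omega).
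$$

We call it a *solution* if $\lambda\in L^1(\Omega)$. The restriction of $\lambda$ to $\mathscr C(\overline\Omega)$ is a Radon measure, denoted by $\hat\lambda$. Generalized solutions exist for any bounded $g$ with a positive lower bound [1]. The difficulty is to know when the multiplier is a function.

For $g\equiv1$, Brezis [3] found a bounded multiplier for the torsion problem with constant source. The summability of Euclidean transport densities was established in [5, 13] and, with Dirichlet conditions, in [7]. Planar boundary-to-boundary transport with regular weights is treated in [6].

For variable $g$, the condition $\Delta g^2\le0$ appears in the work of Santos [14]. Azevedo and Santos [2] showed that it gives $\lambda\in L^q(\Omega)$ for all $q<\infty$ when $g\in\mathscr C^2(\overline\Omega)$ and $f$ is bounded. For fixed $q$ they also allowed a small positive upper bound on $\Delta g^2$, while for other $g\in W^{2,\infty}(\Omega)$ they obtained multipliers in $L^\infty(\Omega)'$. See also [9] for multipliers that are measures, and for the case of constant sources.

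We ask how singular the positive part of $\Delta g^2$ can be before the multiplier ceases to be a function. No $L^p$ condition with $p<\infty$ turns out to be enough. The threshold is an integrability condition of nearly exponential type on the *square root* of $(\Delta g^2)^+$.

We call *gauge* a nondecreasing $\mathscr C^1$ function $\omega:[0,\infty)\to[1,\infty)$ such that $\omega'/\omega\to0$ at infinity. For $K\ge1$, let $\mathcal G_\omega(K)$ be the set of Lipschitz functions $g$ with $K^{-1}\le g\le K$ and $|\nabla g|\le K$ for which there is $0\le V\in L^1(\Omega)$ satisfying

$$
\Delta g^2\le V\ \text{ in }\mathscr D'(\Omega),\qquad \big|\{V>K\omega(t)^2\}\big|\le Ke^{-t}\quad\forall t\ge0. \tag{2}
$$

Set $\mathcal G_\omega=\bigcup_K\mathcal G_\omega(K)$. The Osgood condition is

$$
\int_0^\infty\frac{dt}{\omega(t)}=\infty. \tag{3}
$$

Our results are the following.

**Theorem 1.1.** *Let $\omega$ be a gauge satisfying (3), $g\in\mathcal G_\omega(K)$, $f\in L^2(\Omega)$ and $0\le\delta\le\delta_0$.*

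a) *Problem (1) has a solution $(\lambda,u)\in L^1(\Omega)\times W_0^{1,\infty}(\Omega)$.*

b) *For every generalized solution, $\hat\lambda$ is absolutely continuous, and its density satisfies*

$$
\int_\Omega(\hat\lambda-e^{y_1})^+\le C_*\,\mathcal E,\qquad \mathcal E=e^{-\tau}+\tau e^{-y_0}\int_{\{\tau f^2>e^{2y_0}\}}f^2, \tag{4}
$$

*whenever*

$$
\tau\ge C_*,\qquad y_1>y_0\ge C_*,\qquad\int_{y_0}^{y_1}\frac{dy}{\omega(\tau+3y)}\ge C_*. \tag{5}
$$

*Here $C_*$ depends only on $\Omega$, $\omega$, $K$, $\|f\|_{L^2(\Omega)}$ and $\delta_0$.*

c) *If $(\lambda_n,u_n)$ are solutions for $\delta=\delta_n\to0$, then a subsequence converges to a solution for $\delta=0$, weakly in $L^1(\Omega)$ in the first component and uniformly in the second.*

**Theorem 1.2.** *Let $\omega$ be any gauge. There are $g\in\mathcal G_\omega\cap\bigcap_{p<\infty}W^{2,p}(\Omega)$, a constant $c>0$ and compact sets $E_\sigma\subset\Omega$, with $|E_\sigma|\le e^{-\sigma}$ and decreasing to a subset of a hyperplane as $\sigma\to\infty$, with the following property. For each $\delta\ge0$ there is $f\in L^\infty(\Omega)$ such that every generalized solution of (1) satisfies*

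$$
\hat\lambda(E_\sigma)\ge c\,e^{-\tau}\qquad\text{whenever }1\le\tau<\sigma\ \text{ and }\ \int_\tau^\sigma\frac{dt}{\omega(t)}\le c. \tag{6}
$$

**Theorem 1.3.** *Fix a gauge $\omega$ and $\delta\ge0$. Problem (1) has, for all $g\in\mathcal G_\omega$ and all $f\in L^\infty(\Omega)$, a solution with*

a) *$\lambda\in L^1(\Omega)$ if and only if (3) holds;*

b) *$\lambda\in L^q(\Omega)$ for some $q>1$, depending on the data, if and only if $\omega(t)=O(t)$;*

c) *$\lambda\in L^q(\Omega)$ for all $q<\infty$ if and only if $\omega(t)=o(t)$.*

*Moreover, if (3) holds and $\omega(t)\ge\log t$ for large $t$, then for such $g$ and $f$ there is $C$ such that every solution satisfies*

$$
\int_E\lambda\le Ce^{-\tau}\qquad\text{whenever }|E|\le e^{-\sigma},\quad C\le\tau<\sigma\ \text{ and }\ \int_\tau^\sigma\frac{dt}{\omega(t)}\ge C. \tag{7}
$$

By (6), only the constant can be improved in (7).

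For example, let $f$ be bounded and let $g$ be positive and Lipschitz with $\Delta g^2\le V$. If $\exp(V^s)$ is integrable for some $s>1/2$, then $\lambda$ belongs to every $L^q(\Omega)$, $q<\infty$, as in [2]. If $\exp(s\sqrt V)$ is integrable for some $s>0$, it belongs to some $L^q(\Omega)$, $q>1$. For $\omega(t)=(e+t)\log^s(e+t)$, $s\ge0$, an integrable multiplier is guaranteed exactly when $s\le1$. The necessity statements concern the classes $\mathcal G_\omega$, not an individual $g$. We do not address uniqueness of the multiplier.

The square root has a heuristic explanation. Where $|\nabla u|=g$, one has formally $\nabla u\cdot\nabla\Delta u+|\nabla^2u|^2=\frac12\Delta g^2$. This gives a Riccati inequality along transport rays, which suggests that $\Delta u$, the divergence of the field carrying $\lambda$, has size $\sqrt V$. For linear transport equations with a *given* field, a subexponential threshold on the divergence was found by Clop, Jiang, Mateu and Orobitg [4]. Here the field is unknown and only a one-sided bound on $\Delta g^2$ is given.

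We start from the second-order identity used by De Pascale, Evans and Pratelli [5] and adapted to variable $g$ in [2]. The new ingredient is a test function depending on both the multiplier and $|u|$, which lets the integrability vary along the rays and also absorbs the boundary terms.

Section 2 contains the approximation and the main estimate. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5. In Sections 2 and 3, the constants $C,C_1,C_2,R$ depend only on the quantities listed for $C_*$.

## 2 The approximating problem

Let $g\in\mathcal G_\omega(K)$, $f\in L^2(\Omega)$ and $0\le\delta\le\delta_0$. For large $j$, the sets $\Omega_j=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>1/j\}$ are of class $\mathscr C^2$, with uniformly bounded curvatures [8, Section 14.6]. Let $g_j^2$ and $V_j$ be the mollifications of $g^2$ and $V$ at scale $1/(2j)$. On $\overline\Omega_j$,

$$
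K^{-2}\le g_j^2\le K^2,\qquad|\nabla g_j^2|\le2K^2,\qquad\Delta g_j^2\le V_j .
$$

If $\omega'\le\omega/4$ on $[t,\infty)$, Jensen's inequality and (2) give

$$
\int_{\Omega_j}\Big(\frac{V_j}{\omega(t)^2}-K\Big)^+\le\frac{K^2}{\omega(t)^2}\int_t^\infty2\omega(s)\omega'(s)e^{-s}\,ds\le K^2e^{-t}. \tag{8}
$$

Choose an integer $N_j\ge1$ with $V_j\le N_j^2$. Put $r_j=jN_j$ and $L=K^2+1$, and let $f_j$ be the truncation of $f$ at $\pm j$. We consider

$$
\begin{gathered}
-\nabla\cdot(k_j\nabla u_j)=f_j\ \text{ in }\Omega_j,\qquad u_j=0\ \text{ on }\partial\Omega_j,\\
k_j=\delta+(1+w_j/L)^{r_j},\qquad w_j=|\nabla u_j|^2-g_j^2 .
\end{gathered}\tag{9}
$$

In this section we drop the index from $u,k,w,r,N$ and write $G=|\nabla u|^2$. The symbols $\int$ and $\int_\partial$ denote integration over $\Omega_j$ and $\partial\Omega_j$.

**Lemma 2.1.** *For large $j$, problem (9) has a solution belonging to $W^{2,p}(\Omega_j)$ for all $p<\infty$, and*

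$$
|u|\le R,\qquad\int G^d+\int k(1+G)\le C. \tag{10}
$$

*Proof.* Equation (9) is the Euler equation of a strictly convex coercive functional on $W_0^{1,2r+2}(\Omega_j)$, whose minimizer is bounded since $r\ge d$. The derivative of the flux with respect to $\nabla u$ has eigenvalues comparable to $(1+G)^r$, and its derivative in $x$ is $O((1+G)^r)$, with constants depending on $j$. Bounded weak solutions of such Dirichlet problems with bounded source belong to $\mathscr C^{1,s}(\overline\Omega_j)$ for some $s>0$ [12, Theorem 1].

Difference quotients give $u\in H^2_{loc}(\Omega_j)$. Hence $u$ solves a uniformly elliptic equation in nondivergence form, with coefficients in $\mathscr C(\overline\Omega_j)$ and bounded right-hand side. Thus $u\in W^{2,p}(\Omega_j)$ by [8, Theorems 9.5, 9.15 and Lemma 9.16].

Since $k\ge(G/L)^r$, testing with $u$ and using Morrey's inequality gives

$$
\int G^d\le C\Big(1+\int kG\Big),\qquad \int kG=\int f_ju\le C\|u\|_{L^\infty}\le C\Big(\int G^d\Big)^{1/(2d)}.
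$$

Together with $k\le\delta_0+1+K^2kG$, this proves (10). □

We use the notation

$$
Xv=\nabla|u|\cdot\nabla v,\qquad y=\log k,\qquad\phi=\operatorname{sgn}(u)\,f_j/k,\qquad z=-\operatorname{sgn}(u)\,\Delta u .
$$

By (9), $z=Xy+\phi$. Note that $\nabla u$ and $\nabla^2u$ vanish a.e. on $\{u=0\}$. The first inequality below is a form of Kato's inequality, and the second follows the computation in [5, 2].

**Lemma 2.2.** *For every nonnegative $H\in W^{1,p}(\Omega_j)$, $p>d$,*

$$
\int k\,XH+\int_\partial kH\sqrt G\le\int k\phi H, \tag{11}
$$

$$
\int k\Big(\frac{z^2}{d}H+z\,XH-\phi zH\Big)+\frac12\int\nabla(kH)\cdot\nabla w\le\frac12\int kHV_j+C\int_\partial kH(1+G). \tag{12}
$$

*Proof.* Let $T_\varepsilon(s)=\max\{-1,\min\{1,s/\varepsilon\}\}$. Testing (9) with $HT_\varepsilon(u)$ gives

$$
\int kT_\varepsilon(u)\nabla u\cdot\nabla H+\frac1\varepsilon\int_{\{|u|<\varepsilon\}}kHG=\int f_jHT_\varepsilon(u).
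$$

Extend the outer normal to a Lipschitz field $\boldsymbol n$ with $|\boldsymbol n|\le1$. The field $kH\sqrt G\,\boldsymbol n$ vanishes a.e. on $\{u=0\}$, and hence so does its divergence. Therefore, as $\varepsilon\to0$,

$$
\int_\partial kH\sqrt G=\int\nabla\cdot\Big(\big(1-\tfrac{|u|}\varepsilon\big)^+kH\sqrt G\,\boldsymbol n\Big)\le\frac1\varepsilon\int_{\{|u|<\varepsilon\}}kHG+o(1).
$$

This proves (11).

For $H^1$ fields $\boldsymbol P,\boldsymbol Q$ with vanishing tangential trace on a bounded $\mathscr C^2$ domain, [10, Theorem 3.1.1.1] gives, by polarization,

$$
\int(\nabla\cdot\boldsymbol P)(\nabla\cdot\boldsymbol Q)=\int\sum_{i,l}\partial_lP_i\,\partial_iQ_l+\int_\partial\mathcal H\,\boldsymbol P\cdot\boldsymbol Q,
$$

where $\mathcal H$ is the sum of the principal curvatures. For $\boldsymbol P=k\nabla u$ and $\boldsymbol Q=H\nabla u$,

$$
(\nabla\cdot\boldsymbol P)(\nabla\cdot\boldsymbol Q)=k\phi\,(zH-XH),
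$$

$$
\sum_{i,l}\partial_lP_i\,\partial_iQ_l=kH|\nabla^2u|^2+\tfrac12\nabla(kH)\cdot\nabla G+k\,Xy\,XH .
$$

Use $|\nabla^2u|^2\ge z^2/d$ and $G=w+g_j^2$, and integrate the term $\nabla(kH)\cdot\nabla g_j^2$ by parts. This gives (12). □

**Proposition 2.3.** *There is $C_*$ such that, if (5) holds, then for all sufficiently large $j$*

$$
\int_{\{k\ge e^{y_1}\}}k\le C_*\,\mathcal E .
$$

*Proof.* Let $\theta=1/(200d)$. We may assume that $\tau\ge2$, that $3\omega'\le\theta\omega$ on $[\tau,\infty)$ and that $e^{y_0}\ge2\delta_0+2$. Let $A$ be a large constant, to be fixed in terms of the data. The constants below are independent of $A,\tau,y_0$ and $j$. Put $\eta=2(LK^2+1)/r$. Since $r=jN$, we may assume $\eta N\le\theta$.

*Step 1: the test functions.* Define

$$
\varpi(s)=\min\{\omega(\tau+3s^+),N\},\qquad\xi=\int_{y_0}^{y}\frac{ds}{\varpi(s)}-A(R-|u|),
$$

$$
\Psi(s)=\big(\min\{e^{\tau(s-1)},e^{s-1}\}-e^{-\tau}\big)^+,\qquad\overline\Psi(s)=\int_0^s\Psi .
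$$

We set $\Psi'(0)=0$ and $\Psi'(1)=1$. From now on $\varpi$ is evaluated at $y$, and $\Psi,\Psi',\overline\Psi$ are evaluated at $\xi$. The last three vanish outside $S=\{\xi>0\}$. On $S$ we have $\xi\le y-y_0$, and

$$
\overline\Psi\le\Psi\le\Psi'\le\tau\Psi+\tau e^{-\tau}\mathbf 1_{\{\xi<1\}},\qquad\Psi\le e^{y-y_0},\qquad\Psi'\le\tau e^{y-y_0}. \tag{13}
$$

All pointwise computations below take place in $S$. There $k>2\delta+2$, so $w>0$ and $G\ge K^{-2}$. Moreover $w=L\big((e^y-\delta)^{1/r}-1\big)$, whence

$$
\nabla w=w'\,\nabla y,\qquad0\le w'=\frac{L+w}{r}\,\frac{k}{k-\delta}\le\eta G .
$$

Write

$$
a=AG\ge A/K^2,\qquad\zeta=Xy/\varpi,\qquad\vartheta=\varpi'/\varpi\in[0,\theta].
$$

Since $Xa=A(Xg_j^2+w'\varpi\zeta)$ and $1\le\varpi\le N$, we have

$$
X\xi=\zeta+a,\qquad|Xa|\le Ca+\theta a|\zeta|,\qquad|X(a/\varpi)|\le Ca+2\theta a|\zeta| . \tag{14}
$$

*Step 2: a Hardy inequality along the rays.* Take $H=a\overline\Psi$ in (11) and drop the boundary term. By (13) and (14),

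$$
\int k\Psi a^2\le\int k\Psi a\,\big(2|\zeta|+C+|\phi|\big).
$$

For $A$ large, $C\le a/4$, and Young's inequality gives

$$
\int k\Psi a^2\le16\int k\Psi\zeta^2+4\int k\Psi\phi^2 . \tag{15}
$$

*Step 3: the second-order inequality.* Take $H=\Psi/\varpi^2$ in (12), and put $\phi_1=\phi/\varpi$. Then

$$
\nabla H=\varpi^{-2}(\Psi'\nabla\xi-2\vartheta\Psi\nabla y),\qquad z=\varpi(\zeta+\phi_1).
$$

Consequently,

$$
\frac{z^2}{d}H+z\,XH-\phi zH=\Psi\,(\zeta+\phi_1)\Big(\frac{\zeta+\phi_1}{d}-2\vartheta\zeta-\phi_1\Big)+\frac{\Psi'}{\varpi}\,X\xi\,(X\xi-a+\phi_1).
$$

The first term on the right is at least $\Psi\,(\zeta^2/(2d)-C\phi^2)$. Since $\nabla\xi\cdot\nabla y=\varpi(|\nabla\xi|^2-A\,X\xi)$, we also have

$$
\nabla(kH)\cdot\nabla w=\frac{kw'}{\varpi^2}\Big((1-2\vartheta)\Psi|\nabla y|^2+\Psi'\,\nabla\xi\cdot\nabla y\Big)\ge-k\frac{\Psi'}{\varpi}\,\eta a\,|X\xi| .
$$

Now $(X\xi)^2-(|\phi|+\eta a)|X\xi|\ge-\phi^2-\eta^2a^2$. Setting

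$$
J=\int k\Psi\frac{V_j}{\varpi^2}+\int k\Psi'\phi^2+\eta^2\int k\Psi'a^2,
$$

we deduce from (12) that

$$
\frac1{2d}\int k\Psi\zeta^2\le\int k\frac a\varpi X\Psi+C_1\int_\partial k\frac{\Psi G}{\varpi}+CJ . \tag{16}
$$

On the other hand, (11) with $H=a\Psi/\varpi$, together with (14), gives

$$
\int k\frac a\varpi X\Psi+\frac AK\int_\partial k\frac{\Psi G}{\varpi}\le\int k\Psi a\,\big(|\phi|+C+2\theta|\zeta|\big).
$$

For $A$ large, the right-hand side is at most $\int k\Psi(\theta\zeta^2+2\theta a^2+C\phi^2)$. By (15), this is at most $33\theta\int k\Psi\zeta^2+CJ$. If $A\ge KC_1$, we have thus bounded the first two terms on the right of (16). Since $33\theta\le1/(4d)$, we obtain $\int k\Psi\zeta^2\le CJ$. Using (15) again,

$$
\int k\Psi a^2\le CJ. \tag{17}
$$

*Step 4: the estimate of $J$.* As $V_j\le N^2$, on $\{n\le y<n+1\}$ we have

$$
\frac{V_j}{\varpi^2}\le K+\Big(\frac{V_j}{\omega(\tau+3n)^2}-K\Big)^+,\qquad k\Psi\le e^{2n+2}.
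$$

Summing over the integers $n\ge0$ and using (8),

$$
\int k\Psi\frac{V_j}{\varpi^2}\le K\int k\Psi+Ce^{-\tau}.
$$

Where $\tau f^2\le e^{2y_0}$ we have $\phi^2\le1/\tau$, so $k\Psi'\phi^2\le k\Psi+ke^{-\tau}$. Elsewhere we use $k\Psi'\phi^2\le\tau e^{-y_0}f^2$. Both bounds follow from (13). By (10),

$$
\int k\Psi'\phi^2\le\int k\Psi+C\mathcal E .
$$

On $\{0<\xi<1\}$ we have $y\le y_0+N(1+AR)\le r$ for large $j$. Hence $1+w/L\le e$ and $G\le C$ there. By (13) and (10),

$$
\eta^2\int k\Psi'a^2\le\eta^2\tau\int k\Psi a^2+C\eta^2\tau A^2e^{-\tau}.
$$

Since $\eta\to0$ as $j\to\infty$, for large $j$ inequality (17) becomes

$$
\int k\Psi a^2\le C_2\int k\Psi+C\mathcal E .
$$

Fix $A$ satisfying the previous requirements and $A^2/K^4\ge C_2+1$. Then $\int k\Psi\le C\mathcal E$. If $C_*\ge1+AR$, condition (5) gives $\xi\ge1$, and so $\Psi\ge1/2$, on $\{y\ge y_1\}$. □

## 3 Existence of an integrable multiplier and of a transport density

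The next lemma will transfer the estimate from the multiplier we construct to all the others.

**Lemma 3.1.** *Let $(\lambda_i,u_i)$, $i=1,2$, be generalized solutions with the same $f$ and $\delta$, and with constraints $g_i$. Then $\langle\lambda_1-\lambda_2,g_1^2-g_2^2\rangle\le0$.*

*Proof.* Since $2\nabla u_1\cdot\nabla(u_2-u_1)\le g_2^2-|\nabla u_1|^2$, we have

$$
2\int_\Omega f(u_2-u_1)\le2\delta\int_\Omega\nabla u_1\cdot\nabla(u_2-u_1)+\langle\lambda_1-\delta,g_2^2-g_1^2\rangle .
$$

Add the inequality obtained by exchanging the indices. □

*Proof of Theorem 1.1.* a) Extend $u_j$, $k_j$ and $g_j$ to $\Omega$ by $0$, $\delta$ and $g$, respectively. Choosing first $\tau$ and then $y_0$ large makes $\mathcal E$ arbitrarily small, and (3) provides a finite $y_1$ satisfying (5). By Proposition 2.3, $(k_j)$ is equi-integrable. So is $(k_j\nabla u_j)$, by (10) and the Cauchy–Schwarz inequality. Along a subsequence,

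$$
k_j\rightharpoonup\lambda\ge\delta,\qquad k_j\nabla u_j\rightharpoonup\boldsymbol Z\qquad\text{in }L^1(\Omega),
$$

and $u_j\to u$ uniformly and weakly in $W_0^{1,2d}(\Omega)$. By convexity, $\lambda$ satisfies (4).

We identify the limit by the argument of [2]. For $\varepsilon>0$, we have $|\{w_j>\varepsilon\}|\le C(1+\varepsilon/L)^{-r_j}\to0$. As $(w_j)$ is bounded in $L^2(\Omega)$, it follows that $w_j^+\to0$ in $L^1(\Omega)$. Since $g_j\to g$ uniformly, lower semicontinuity gives $|\nabla u|\le g$.

The identity $\int_\Omega\boldsymbol Z\cdot\nabla v=\int_\Omega fv$ holds for $v\in\mathscr D(\Omega)$. It extends to $W_0^{1,\infty}(\Omega)$ by approximation with uniformly bounded, a.e. convergent gradients. Since $(k_j-\delta)w_j\ge-L/r_j$,

$$
\int_\Omega\boldsymbol Z\cdot\nabla u=\int_\Omega fu=\lim_j\int_\Omega k_j|\nabla u_j|^2\ge\int_\Omega(\lambda-\delta)g^2+\delta\int_\Omega|\nabla u|^2 .
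$$

It follows that

$$
0\le\lim_j\int_\Omega k_j|\nabla(u_j-u)|^2=\int_\Omega\lambda|\nabla u|^2-\int_\Omega fu\le-\int_\Omega(\lambda-\delta)(g^2-|\nabla u|^2)\le0 .
$$

This proves the complementarity condition. It also shows that $k_j\nabla(u_j-u)\to0$ in $L^1(\Omega)$, so that $\boldsymbol Z=\lambda\nabla u$.

b) Let $(\lambda,u)$ be any generalized solution, and let $\varphi\in\mathscr C^\infty(\mathbb R^d)$ with $0\le\varphi\le1$. For small $\varepsilon>0$, the constraint $(g^2-\varepsilon\varphi)^{1/2}$ belongs to $\mathcal G_\omega(2K)$. By a), it has a multiplier $\lambda_\varepsilon$ satisfying (4), with the constant $C_*$ that corresponds to $2K$. Lemma 3.1 gives

$$
\langle\lambda,\varphi\rangle\le\int_\Omega\lambda_\varepsilon\varphi\le e^{y_1}\int_\Omega\varphi+C_*\mathcal E .
$$

Hence

$$
\hat\lambda(E)\le e^{y_1}|E|+C_*\mathcal E \tag{18}
$$

for compact, and then for Borel, sets $E\subset\overline\Omega$. Since $\mathcal E$ can be made arbitrarily small, $\hat\lambda$ is absolutely continuous. Taking $E=\{\hat\lambda>e^{y_1}\}$ gives (4).

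c) By (18), $(\lambda_n)$ is equi-integrable. We have $|\nabla u_n|\le g$ and $(\lambda_n-\delta_n)(|\nabla u_n|^2-g^2)=0$. The identification in a) therefore applies, with $\lambda_n$ in place of $k_j$ and with limit value $\delta=0$. □

## 4 Concentration of the multiplier

We construct a constraint whose transport rays are drawn towards a hyperplane and then released from it. The geometry is inspired by the classical examples of branching geodesics for metrics of low regularity [11].

*Proof of Theorem 1.2.* Choose $x_0$ and $0<\varepsilon\le1/2$ with $x_0+\varepsilon[-2,2]^d\subset\Omega$. The change $x\mapsto(x-x_0)/\varepsilon$, $u\mapsto u/\varepsilon$, $f\mapsto\varepsilon f$ preserves the form of (1) and the class $\mathcal G_\omega$. In the new variables let

$$
Q=[-1,1]^d,\qquad E_\sigma=Q\cap\{|x_d|\le e^{-\sigma}\}.
$$

In the original variables $|E_\sigma|\le e^{-\sigma}$. The constants in this proof are independent of $\delta,\tau,\sigma$.

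*Step 1: the data.* For $0<|s|\le1$ write $\omega_s=\omega(\log(1/|s|))$, and put

$$
h(s)=\int_0^{|s|}(|s|-\rho)\,\omega_\rho^2\,d\rho,\qquad b(s)=\operatorname{sgn}(s)\sqrt{h(s)},\qquad\gamma(s)=\int_0^sb .
$$

For $s>0$, monotonicity of $\omega$ gives $h(s)\ge s^2\omega_s^2/2$, and $\omega'/\omega\to0$ gives $h'(s)\le Cs\,\omega_s^2$. Thus

$$
b(s)\ge s\,\omega_s/\sqrt2,\qquad0<b'(s)\le C\omega_s,\qquad h''(s)=\omega_s^2 . \tag{19}
$$

The function $s\mapsto\omega_s$ belongs to $L^p(-1,1)$ for all $p<\infty$, and $b$ is $\mathscr C^2$ away from $0$.

Take $\beta_0\in\mathscr D(-1,1)$ with $0\le\beta_0\le1$ and $\beta_0=1$ on $[-\frac12,\frac12]$, and let $\beta=\prod_{i=2}^d\beta_0(x_i)$. Take an odd $\alpha\in\mathscr D(-\frac34,\frac34)$, nonnegative on $(0,1)$, with $\int_{1/4}^1\alpha>0$ and $\|\alpha'\|_\infty\|\gamma\|_\infty\le\frac12$. Let $\chi\in\mathscr D(\Omega)$ equal $1$ near $Q$, and let $\varrho\in\mathscr C^\infty(\mathbb R^d)$ vanish on $Q$ and be positive elsewhere. Define

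$$
u=\chi\,\big(x_1+\alpha(x_1)\,\beta\,\gamma(x_d)\big),\qquad g^2=|\nabla u|^2+\varrho,
$$

$$
F=\operatorname{sgn}(x_1)\mathbf 1_Q+\delta\,\alpha(x_1)\,\beta\,b'(x_d),\qquad f=F-\delta\Delta u .
$$

Then $u\in\mathscr C^1(\overline\Omega)\cap W^{2,p}(\Omega)$ for all $p<\infty$. In $Q$ we have $\frac12\le u_{x_1}\le\frac32$, so $g>0$ on $\overline\Omega$. The terms containing $b'$ cancel in $f$, so $f$ is bounded.

In $Q\cap\{|x_d|<\frac12\}$, the function $g^2$ is a combination of $1,\gamma,\gamma^2$ and $h$ with smooth coefficients. Away from $Q\cap\{x_d=0\}$ it is $\mathscr C^2$. By (19), $|\nabla^2g^2|\le C\omega_{x_d}^2$ in $Q$, and $|\nabla^2g^2|\le C$ outside $Q$. Hence $g\in\mathcal G_\omega\cap W^{2,p}(\Omega)$ for all $p<\infty$.

*Step 2: an equation satisfied by every multiplier.* Let $x\in Q$ with $x_1>0$, and let $\bar x$ be its reflection in $\{x_1=0\}$. Near the lateral faces of $Q$ we have $\nabla u=(1,0,\dots,0)$. So an integral curve of the continuous field $-\nabla u$ starting at $x$ reaches $\{x_1=0\}$ within $Q$. Together with its reflection, it joins $x$ to $\bar x$ and satisfies $\int g\,ds=2u(x)$. Therefore

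$$
v(x)-v(\bar x)\le u(x)-u(\bar x)\qquad\text{whenever }|\nabla v|\le g .
$$

As $F$ is supported in $Q$, odd in $x_1$ and nonnegative for $x_1>0$, we get $\int_\Omega F(v-u)\le0$ for all such $v$.

Let $(\lambda,\tilde u)$ be a generalized solution and $\mu=\lambda-\delta$. Its equation reads

$$
\langle\mu,\nabla\tilde u\cdot\nabla v\rangle+\delta\int_\Omega\nabla(\tilde u-u)\cdot\nabla v=\int_\Omega Fv .
$$

Taking $v=\tilde u-u$ and using complementarity,

$$
\tfrac12\langle\mu,|\nabla(\tilde u-u)|^2\rangle+\tfrac12\langle\mu,\varrho\rangle+\delta\int_\Omega|\nabla(\tilde u-u)|^2\le0 .
$$

All three terms vanish, so $\hat\mu$ is supported in $Q$. By the Cauchy–Schwarz inequality for $\mu$,

$$
\int_Q\nabla u\cdot\nabla v\,d\hat\mu=\int_QFv\qquad\text{for all }v\text{ of class }\mathscr C^1\text{ near }Q. \tag{20}
$$

*Step 3: the lower bound.* Let $B(x_1)=\frac23\int_{x_1}^1\alpha$. Fix $c_0>0$ with $2c_0\le B(\frac14)$ and $c_0<\int_{1/e}^{1/2}ds/b(s)$. Suppose that $1\le\tau<\sigma$ and $\sqrt2\int_\tau^\sigma dt/\omega\le c_0$.

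Choose a continuous $\iota:[0,1]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[e^{-\sigma},1]$, and set

$$
Y(x_d)=\int_{|x_d|}^{e^{-\tau}}\frac{\iota(s)}{b(s)}\,ds .
$$

Then $Y\ge0$ for $|x_d|\le e^{-\tau}$, and $Y<-c_0$ for $|x_d|\ge\frac12$. By (19), $Y\le c_0$ for $|x_d|\ge e^{-\sigma}$.

Let $T$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We use in (20) the function

$$
v=T(4x_1)\;T\Big(1+\frac{Y(x_d)-B(x_1)}{c_0}\Big)\prod_{i=2}^{d-1}\beta_0(2x_i),
$$

extended by zero for $|x_d|>1$. On its support in $Q$ we have $x_1\ge0$ and $\nabla u=(u_{x_1},0,\dots,0,\alpha b)$, so

$$
\nabla u\cdot\nabla(Y-B)=\alpha\,\big(\tfrac23u_{x_1}-\iota(|x_d|)\big).
$$

This quantity is bounded, and it is nonpositive outside $E_\sigma$. Outside $E_\sigma$, the second factor of $v$ also vanishes for $0\le x_1\le\frac14$, because $Y-B\le-c_0$ there. Hence $\nabla u\cdot\nabla v\le C\mathbf 1_{E_\sigma}$ in $Q$.

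Finally, $Fv\ge v\ge0$ in $Q$, and $v=1$ on $[\frac34,1]\times[-\frac14,\frac14]^{d-2}\times[-e^{-\tau},e^{-\tau}]$. Thus (20) gives $C\hat\mu(E_\sigma)\ge2^{1-d}e^{-\tau}$, which proves (6). □

## 5 The thresholds of summability

*Proof of Theorem 1.3. Necessity.* Use the data of Theorem 1.2. If (3) fails, choose $\tau\ge1$ with $\int_\tau^\infty dt/\omega\le c$ and let $\sigma\to\infty$ in (6). Then every $\hat\lambda$ gives positive mass to a hyperplane, so no multiplier is integrable.

If a multiplier belongs to $L^q(\Omega)$, $1<q<\infty$, take $\sigma=\tau+c\,\omega(\tau)$ in (6). Hölder's inequality gives $ce^{-\tau}\le\|\lambda\|_{L^q}\,e^{-\sigma(1-1/q)}$. Hence

$$
\limsup_{\tau\to\infty}\frac{\omega(\tau)}\tau\le\frac1{c\,(q-1)},
$$

which proves necessity in b) and c).

*Sufficiency.* Part a) follows from Theorem 1.1. The assumptions in b) and c) imply (3), so we may combine (4) with

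$$
\int_\Omega\lambda^q=q(q-1)\int_0^\infty\ell^{\,q-2}\int_\Omega(\lambda-\ell)^+\,dx\,d\ell .
$$

If $\omega(t)=O(t)$, there is $M$ such that (5) holds with $y_0=\tau$ and $y_1=M\tau$ for all large $\tau$. Then $\mathcal E\le C\tau e^{-\tau}$, so $\lambda\in L^q(\Omega)$ for $q<1+1/M$.

If $\omega(t)=o(t)$, fix $2\le p<\infty$ and $\varepsilon>0$. For large $\tau$, (5) holds with $y_0=\tau/(p-1)$ and $y_1=(1+\varepsilon)y_0$, and

$$
\mathcal E\le e^{-\tau}\big(1+\tau^{p/2}\|f\|_{L^p}^p\big).
$$

So $\lambda\in L^q(\Omega)$ whenever $q-1<(p-1)/(1+\varepsilon)$. As $p$ is arbitrary, c) follows.

To prove (7), take $\tau$ large, $y_0=\log\tau$ and $y_1=(\sigma-\tau)/3$. Since $f$ is bounded, $\mathcal E=e^{-\tau}$. Since $\omega(\tau)\ge\log\tau$,

$$
\int_{y_0}^{y_1}\frac{dy}{\omega(\tau+3y)}\ge\frac13\int_\tau^\sigma\frac{dt}{\omega(t)}-1 .
$$

Thus (5) holds if $C$ is large, and (18) gives $\int_E\lambda\le e^{y_1-\sigma}+C_*e^{-\tau}\le(1+C_*)e^{-\tau}$. □

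**Remark 5.1.** These bounds hold for every solution and are uniform in $\delta\in[0,\delta_0]$. The proof of sufficiency in b) uses only $f\in L^2(\Omega)$. The proof of c) shows that, if $\omega(t)=o(t)$ and $f\in L^p(\Omega)$ with $p\ge2$, then $\lambda\in L^q(\Omega)$ for all $q<p$.
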